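# A short proof of the lower subdifferentiability criteria for quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez-Legaz and Romano-Rodríguez proved that a quasiconvex, nonconvex quadratic function on a solid convex set is boundedly lower subdifferentiable if and only if it is Lipschitzian, bounded below, or has bounded gradient. We derive this theorem from one elementary inequality, without canonical forms or separation. The same idea gives a short proof of their necessary conditions for lower subdifferentiability when the gradient is unbounded, and of the sufficiency of these conditions on closed hyperbolic convex sets.

AMS Subject classification: 26B25, 90C20.

Keywords: Quadratic functions, quasiconvexity, lower subgradients, recession cones.

## 1 Introduction

Plastria [7] introduced lower subgradients to extend cutting plane methods beyond convex objectives. He showed that a Lipschitzian quasiconvex function on all of $\mathbb{R}^n$ has a bounded family of them. The case of a convex domain does not reduce to this one, since a Lipschitzian quasiconvex extension may fail to exist (see De Bernardi and Veselý [5, th.5.3]).

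Quadratic functions on convex domains were studied by Martínez-Legaz and Romano-Rodríguez [6], whose proofs are the only ones known to us. Their characterization of bounded lower subdifferentiability [6, th.2.4] rests on the structure theory of quasiconvex quadratic functions (Schaible [9]; see [3, Chapter 6]). It also requires a separation argument, with a case analysis of the separating hyperplane, a lemma on unions of projections, and a reduction to bounded domains. Their second theorem [6, th.3.2] treats functions with unbounded gradient and has a longer proof.

We prove both theorems in full, without that structure theory. Quasiconvexity enters only through a classical fact: at an interior point $x$, the Hessian is positive semidefinite on the vectors orthogonal to the gradient (see [2,4]). As in [6], we compare the value at a point $y$ with the value at a projection of $y$ onto the hyperplane tangent to the level set at $x$. In [6] the projection is orthogonal. We project instead *along a fixed direction of negative curvature*, much as one does to prove the reverse Cauchy–Schwarz inequality [1]. The change in value can then be computed exactly, and the resulting inequality yields every nontrivial implication of the first theorem. Projecting along a direction of zero curvature gives the sufficiency part of the second. For its necessity part we keep the plan of [6] and remove the coordinates.

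Throughout, $Q(x)=\frac12x^TAx+b^Tx$, with $A$ a real symmetric $n\times n$ matrix, so that

$$Q(x+h)=Q(x)+\nabla Q(x)^Th+\tfrac12h^TAh,\qquad \nabla Q(x)=Ax+b. \tag{1}$$

The norm is Euclidean, $\mathcal B(x;r)$ is the closed ball with center $x$ and radius $r$, and $\mathbb{R}^+=[0,+\infty)$. A convex set is *solid* if it has an interior point. *Merely quasiconvex* means quasiconvex and not convex.

We write $O^+$ for the recession cone. From convex analysis we use only the following facts [8, Sections 6 and 8].

- The recession cone of a nonempty closed convex set contains the direction of every half-line in the set. It equals $\{0\}$ exactly when the set is bounded.
- If $K$ is convex and $a\in\operatorname{int}K$, then $\operatorname{int}K$ contains $a+O^+(\operatorname{cl}K)$ and every open segment joining $a$ to a point of $\operatorname{cl}K$.

**Definition 1.1** [7] *A vector $x^*$ is a* lower subgradient *of $f:K\to\mathbb{R}$ at $x\in K$ if*

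$$f(y)\ge f(x)+x^{*T}(y-x)\quad\text{whenever } y\in K \text{ and } f(y)<f(x).$$

These vectors form the set $\partial^-f(x)$. The function is *lower subdifferentiable* (l.s.d.) if this set is nonempty for every $x\in K$. It is *boundedly lower subdifferentiable* (b.l.s.d.) if a single ball $\mathcal B(0;N)$ meets all these sets.

Sections 2 and 3 contain the proofs of the two theorems. Section 4 records the lower subgradients that the first proof supplies for cutting plane methods.

## 2 The b.l.s.d. criterion

Everything will follow from this lemma.

**Lemma 2.1** *Let $Q$ be merely quasiconvex on a solid convex set $K\subset\mathbb{R}^n$.*

*(a) If $x\in\operatorname{int}K$ and $\nabla Q(x)^Th=0$, then $h^TAh\ge0$ and $Q(x+h)\ge Q(x)$.*

*(b) There are $e\in\mathbb{R}^n$, with $e^TAe=-1$, and $r>0$ such that the affine function $\ell(x)=\nabla Q(x)^Te$ is positive on $\operatorname{int}K$ and satisfies $\ell(x)\ge r\|\nabla Q(x)\|$ on $K$.*

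*(c) For each $x\in K$ there is $p\in\mathcal B(0;1/r)$ such that, for all $y\in\mathbb{R}^n$,*

$$Q(x)-Q(y)\ \le\ -t\,\ell(y)-\tfrac12t^2\ \le\ \tfrac12\ell(y)^2,\qquad\text{where } t=p^T(y-x). \tag{2}$$

**Proof:** (a) If $h^TAh<0$, then (1) gives $Q(x\pm\varepsilon h)<Q(x)$, which for small $\varepsilon>0$ contradicts quasiconvexity. So $h^TAh\ge 0$, and $Q(x+h)\ge Q(x)$ by (1).

(b) As $Q$ is not convex, some $e$ satisfies $e^TAe=-1$. Choose $r>0$ with $h^TAh<0$ for all $h\in\mathcal B(e;r)$. By (a), the function $(x,h)\mapsto\nabla Q(x)^Th$ has no zero on the connected set $\operatorname{int}K\times\mathcal B(e;r)$. After replacing $e$ by $-e$ if necessary, it is positive there. Thus $\ell>0$ on $\operatorname{int}K$. Minimizing over $h$ gives $\ell(x)\ge r\|\nabla Q(x)\|$ on $\operatorname{int}K$, and hence on $K$.

(c) For $x\in\operatorname{int}K$, take $p=\nabla Q(x)/\ell(x)$. Then $\|p\|\le1/r$ and $p^Te=1$, so $y-te-x$ is orthogonal to $\nabla Q(x)$. By (a) and (1),

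$$Q(x)\le Q(y-te)=Q(y)-t\,\ell(y)-\tfrac12t^2 .$$

For any other $x\in K$, take interior points $x_k\to x$ and pass to the limit along a subsequence on which the corresponding vectors $p_k\in\mathcal B(0;1/r)$ converge. The second inequality in (2) is $(t+\ell(y))^2\ge0$. □

**Theorem 2.2** [6, th.2.4] *For $Q$ merely quasiconvex on a solid convex set $K\subset\mathbb{R}^n$, these four conditions are equivalent:*

1. *$Q_{|K}$ is b.l.s.d.,*
2. *$Q$ is Lipschitzian on $K$,*
3. *$Q$ is bounded below on $K$,*
4. *$AK$ is bounded.*

**Proof:** With the notation of Lemma 2.1, we add a fifth condition:

5. $M=\sup_K\ell$ is finite.

Recall that $\ell\ge0$ on $K$.

1.⇒2. Suppose lower subgradients can be chosen in $\mathcal B(0;N)$. Then $Q(x)-Q(y)\le N\|x-y\|$ whenever $x,y\in K$ and $Q(y)<Q(x)$, so $N$ is a Lipschitz constant.

2.⇒4.⇒5. A Lipschitz constant bounds $\|Ax+b\|$ on $\operatorname{int}K$, hence on $K$. If $AK$ is bounded, then $\ell(x)=(Ax+b)^Te$ is bounded on $K$.

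5.⇒1. Given $x\in K$, take $p$ as in (2). If $y\in K$ and $Q(y)<Q(x)$, then (2) forces $t<0$, and therefore

$$Q(y)-Q(x)\ge t\,\ell(y)\ge Mt=Mp^T(y-x).$$

So $Mp$ is a lower subgradient at $x$, of norm at most $M/r$.

5.⇒3. Fix $x\in K$. By (2), $Q(y)\ge Q(x)-\frac12M^2$ for all $y\in K$.

3.⇒5. Fixing $y$ in (2) shows that $Q$ is also bounded above on $K$. Choose $a\in\operatorname{int}K$ and $\varepsilon>0$ with $a-2\varepsilon e\in K$. For $x\in K$, both $m=\frac12(x+a)$ and $m-\varepsilon e$ belong to $K$, whence

$$\tfrac{\varepsilon}{2}\,\ell(x)\le\varepsilon\ell(m)+\tfrac12\varepsilon^2=Q(m)-Q(m-\varepsilon e)\le\sup_KQ-\inf_KQ .\qquad\square$$

Domains without interior points need only a change of ambient space.

**Corollary 2.3** [6, cor.2.8] *Let $Q$ be merely quasiconvex on a convex set $K$, and let $\Pi$ be the orthogonal projection onto the subspace $V$ parallel to $\operatorname{aff}K$. Then each of conditions 1., 2. and 3. is equivalent to the boundedness of $\Pi AK$.*

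**Proof:** Fix $c\in K$. The set $K-c$ is solid in $V$. The quadratic function $u\mapsto Q(c+u)-Q(c)$ on $V$ has gradient $\Pi\nabla Q(c+u)$ and Hessian $\Pi A_{|V}$. Apply Theorem 2.2 to it. □

## 3 The l.s.d. criterion

An unbounded convex set $K$ is *hyperbolic* if $K\subset L+O^+(\operatorname{cl}K)$ for some bounded set $L$. For a set $X$ and a cone $C$, put $\mathcal E(X,C)=X\setminus(X+(C\setminus\{0\}))$.

We need a few facts of the kind found in [3, Chapter 6]. They too follow from (2).

**Lemma 3.1** *In the setting of Lemma 2.1, the matrix $B=A+Aee^TA$ is positive semidefinite, the equation $Av+b=0$ is solvable, and $Q\le Q(v)$ on $K$ for every solution $v$.*

**Proof:** By (2), the quadratic polynomial $F=Q+\frac12\ell^2$ satisfies $F(y)\ge Q(x)$ for all $y\in\mathbb{R}^n$ and $x\in K$. Being bounded below, it has a positive semidefinite Hessian, which is $B$, and a minimum point $y$. Then $0=\nabla F(y)=A(y+\ell(y)e)+b$. Finally, any solution $v$ has $\ell(v)=0$, so $Q(v)=F(v)\ge Q(x)$ for $x\in K$. □

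**Theorem 3.2** [6, th.3.2] *Suppose that $Q$ is merely quasiconvex on a solid convex set $K\subset\mathbb{R}^n$ and that $AK$ is unbounded. Fix any $v$ with $Av+b=0$, and put $C=(O^+(\operatorname{cl}K)\setminus\ker A)\cup\{0\}$. The following conditions are necessary for $Q_{|K}$ to be l.s.d.:*

1. *$O^+(\operatorname{cl}AK)=\mathbb{R}^+s$ for some $s\ne0$ orthogonal to $O^+(\operatorname{cl}K)$,*
2. *$K\subset\{x\mid s^Tx<s^Tv\}\cup\{x\in\mathcal E(\operatorname{cl}K,C)\mid s^Tx=s^Tv\}$.*

*When $K$ is closed and hyperbolic, they are together sufficient.*

Since $AO^+(\operatorname{cl}K)\subset O^+(\operatorname{cl}AK)$, condition 1. also gives the other description of $C$ in [6], namely $C=O^+(\operatorname{cl}K)\cap\mathbb{R}^+A^{-1}s$.

**Proof:** After a translation and the removal of a constant, we may assume $v=0$ and $b=0$. Then $\ell(x)=e^TAx$, and $Q\le0$ on $K$ by Lemma 3.1. Note that if $Ad=s$ and $d^TAd=0$, then

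$$Q(y+\lambda d)=Q(y)+\lambda s^Ty\qquad(y\in\mathbb{R}^n,\ \lambda\in\mathbb{R}). \tag{3}$$

*Necessity of 1.* Put

$$Z=\operatorname{cl}(K+\ker A)=A^{-1}(\operatorname{cl}AK),\qquad D=O^+(Z).$$

The two expressions for $Z$ agree because $A$ maps $(\ker A)^\perp$ isomorphically onto the range of $A$. It follows that $O^+(\operatorname{cl}K)\subset D$ and $AD=O^+(\operatorname{cl}AK)\ne\{0\}$.

Fix $a\in\operatorname{int}K$ and $a^*\in\partial^-Q_{|K}(a)$. For $k\in\ker A$ we have $\nabla Q(a)^T(k-e)=-\ell(a)<0$. A small step from $a$ in the direction $k-e$ therefore lowers $Q$, which implies $a^{*T}(k-e)<0$. As $k$ ranges over a subspace, $a^*$ is orthogonal to $\ker A$. Consequently the inequalities

$$Q(a)+\min\{0,a^{*T}(y-a)\}\le Q(y)\le0,\qquad \ell(y)\ge0, \tag{4}$$

which hold for $y\in K$, extend to $K+\ker A$ and then to $Z$.

For $d\in D$, put $y=a+\lambda d$ in (4) and let $\lambda\to+\infty$. This gives $d^TAd=0$ and $e^TAd\ge0$. Since $D$ is closed under addition, $d^TAd'=0$ for all $d,d'\in D$. In particular, $AD$ is orthogonal to $O^+(\operatorname{cl}K)$.

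If $h\in\operatorname{span}D$ and $e^TAh=0$, then $h^TBh=0$, so $Ah=Bh=0$ by Lemma 3.1. Thus the functional $u\mapsto e^Tu$ is injective on $\operatorname{span}AD$. It is also nonnegative on the nonzero cone $AD$, which must therefore be a half-line $\mathbb{R}^+s$.

*Necessity of 2.* Apply (3) with any $d\in D$ such that $Ad=s$. Since $Q\le0$ on $Z$, we get $s^Ty\le0$ for $y\in K$. As $a$ is an interior point, $s^Ta<0$.

Suppose that some $x\in K$ with $s^Tx=0$ lies outside $\mathcal E(\operatorname{cl}K,C)$. Then $w=x-d\in\operatorname{cl}K$ for some $d\in C\setminus\{0\}$. Rescaling $s$, we may assume $Ad=s$. By (3), $Q(w)=Q(x)$ and

$$Q(a+\lambda d)=Q(a)+\lambda s^Ta\longrightarrow-\infty\qquad(\lambda\to+\infty).$$

Let $x^*\in\partial^-Q_{|K}(x)$. Its defining inequality at $a+\lambda d\in\operatorname{int}K$ gives, as $\lambda\to+\infty$,

$$x^{*T}d\le s^Ta<0 .$$

Now fix $z=a+\lambda d\in\operatorname{int}K$ with $Q(z)<Q(w)$. Then $Q<Q(w)$ on the open segment $(w,z)\subset\operatorname{int}K$. Otherwise the maximum of $Q$ on $[w,z]$ would be attained at some $y\in(w,z)$. There $\nabla Q(y)^T(z-y)=0$, and Lemma 2.1(a) would give $Q(z)\ge Q(y)\ge Q(w)$.

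Hence $Q(y)\ge Q(x)+x^{*T}(y-x)$ for all $y\in(w,z)$. Letting $y\to w$ gives $x^{*T}d\ge0$, a contradiction.

*Sufficiency.* Let $K$ be closed and $K\subset L+O^+(K)$, with $L$ bounded. Since $AK$ is unbounded, $AO^+(K)\ne\{0\}$. By 1., there is $d\in C\setminus\{0\}$ with $Ad=s$ and $d^TAd=s^Td=0$.

Put $\sigma(x)=-s^Tx$. For $x\in K$ we have $x+d\in K\setminus\mathcal E(K,C)$, so $\sigma(x)=\sigma(x+d)>0$ by 2. Also, $S=\sup_K\sigma$ is finite, because $\sigma$ vanishes on $O^+(K)$.

For $x,y\in K$ let $t=\nabla Q(x)^T(y-x)/\sigma(x)$. Since $\nabla Q(x)^Td=-\sigma(x)$, the vector $y+td-x$ is orthogonal to $\nabla Q(x)$. If $x\in\operatorname{int}K$, Lemma 2.1(a) and (3) give

$$Q(x)\le Q(y+td)=Q(y)-t\,\sigma(y).$$

As $\sigma>0$ on $K$, this extends by continuity to every $x\in K$. If $Q(y)<Q(x)$, it follows that $t<0$ and $Q(y)-Q(x)\ge t\,\sigma(y)\ge St$. Therefore

$$\frac{S}{\sigma(x)}\,\nabla Q(x)\in\partial^-Q_{|K}(x)\qquad\text{for every }x\in K.\qquad\square$$

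**Corollary 3.3** [6, cor.3.3] *Theorem 3.2 holds for a convex set $K$ that need not be solid, provided that $AK$ and $\ker A$ are replaced by $\Pi AK$ and $\ker\Pi A$, and $v$ is any point of $\operatorname{aff}K$ with $\Pi(Av+b)=0$.*

**Proof:** Apply Theorem 3.2 in the space $V$ to the function used in the proof of Corollary 2.3. □

## 4 Lower subgradients for minimization

The cutting plane algorithm of [7] needs uniformly bounded lower subgradients at its iterates. The proof of Theorem 2.2 provides them in closed form. At stationary points we borrow from [6] the device of using the gradient at an interior point.

**Proposition 4.1** *Let $Q$ be merely quasiconvex and bounded below on a solid convex set $K$, and let $a\in\operatorname{int}K$. With $\ell$ and $r$ as in Lemma 2.1 and $M=\sup_K\ell$, the vector*

$$x^*=\begin{cases}M\,\nabla Q(x)/\ell(x)&\text{if }\nabla Q(x)\ne0,\\[2pt] M\,\nabla Q(a)/\ell(a)&\text{if }\nabla Q(x)=0\end{cases}$$

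*belongs to $\partial^-Q_{|K}(x)\cap\mathcal B(0;M/r)$ for every $x\in K$.*

**Proof:** By the proof of Theorem 2.2, $M$ is finite and it suffices to identify the vector $p$ of Lemma 2.1(c). Take $x_k=x+(a-x)/k$ there. If $\nabla Q(x)\ne0$, then $\ell(x)>0$ by Lemma 2.1(b), and $p_k\to\nabla Q(x)/\ell(x)$. Otherwise $\nabla Q(x_k)=\nabla Q(a)/k$, and $p_k=\nabla Q(a)/\ell(a)$ for all $k$. □

**Remark.** Any $e$ with $e^TAe=-1$ may be used, with its sign chosen so that $\nabla Q(a)^Te>0$. When $K$ is a polytope, $M$ is the value of a single linear program.
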